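# Stochastic approximation certificates that compete with sample average approximation on convex Lipschitz programs

Claude

*Autonomous unpublished manuscript*

**Abstract** Lan, Nemirovski and Shapiro showed that $N$ steps of mirror descent give lower and upper bounds on the optimal value of a convex stochastic program with expected gap $O(\Lambda M/\sqrt N)$. Here $\Lambda$ measures the feasible set and $M$ the subgradients. We replace this worst-case quantity by the bias $b_N$ of the sample average approximation of the instance at hand. We assume that the integrand is convex and $M$-Lipschitz in $n$ variables, that a scenario can be evaluated at several points, and that $N\ge n\ln N$. With at most $19kN$ oracle calls we obtain bounds with expected gap at most
$$\tfrac52\,b_N+O(1)\,\frac{\Lambda M}{\sqrt N}\Big(\frac{n\ln N}{N}\Big)^{1/2-2^{-k}}.$$
No smoothness or growth condition is needed. For $k$ of order $\ln\ln N$, the second term is optimal on the Euclidean ball up to logarithmic factors. Effort is counted in oracle calls; the arithmetic cost of a step exceeds that of mirror descent.

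**Keywords** Stochastic approximation · Sample average approximation · Mirror descent · Optimality bounds · Log-concave measures

**Mathematics Subject Classification** 62L20 · 90C15 · 90C25

## 1 Introduction

We study the stochastic program
$$\mathrm{Opt}=\min_{x\in X}\{f(x):=\mathbb E[F(x,\xi)]\},\tag{1.1}$$
where $X\subset\mathbb R^n$ is convex and compact and $F(\cdot,\xi)$ is convex. Two sampling approaches are commonly used to bound Opt.

Sample Average Approximation (SAA) draws independent scenarios $\xi_1,\dots,\xi_N$ and computes
$$\mathrm{Opt}_N=\min_{x\in X}\Big\{\hat f_N(x):=\frac1N\sum_{i=1}^NF(x,\xi_i)\Big\}.$$
This value underestimates Opt on average [17]. Its bias
$$b_N:=\mathrm{Opt}-\mathbb E[\mathrm{Opt}_N]\ge0\tag{1.2}$$
reflects the particular instance. It is controlled by the noise at an optimal solution [10], and it can be of order $1/N$ or even zero. The price is that the sample problem has to be solved. The standard guarantees for cutting plane methods call for at least of the order of $n\ln N$ evaluations of every scenario.

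Mirror Descent Stochastic Approximation (SA) [19] evaluates each scenario once. Theorem 1 of Lan, Nemirovski and Shapiro [15] shows that it yields bounds on Opt with expected gap $O(\Lambda M/\sqrt N)$. The lower bound never exceeds $\mathrm{Opt}_N$, and the gap can be of order $\Lambda M/\sqrt N$ even when $b_N=0$. The evidence in [15] that SA bounds can approach the quality of SAA bounds is numerical.

That theorem has since been developed in several ways. Shorter confidence intervals were given in [9], smooth and strongly convex problems were treated in [7], and bounds valid uniformly in time in [1]. Heavy tails were treated in [18] and, for the optimization error, in [23]. For general nonsmooth convex problems, the guarantees in these papers are of order $N^{-1/2}$. Hinder and Jiang [12] attain an optimization error $o(N^{-1/2})$ asymptotically on each fixed finite-dimensional instance.

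The closest work known to us is that of Frostig, Ge, Kakade and Sidford [6]. Their streaming method competes with the SAA solution for smooth and strongly convex objectives. We prove such a comparison for Lipschitz convex integrands, for both the lower and the upper bound. For $N\ge n\ln N$ we show the following.

- With $k$ oracle calls per scenario, one can compute a lower bound on $\mathrm{Opt}_N$ whose expected distance from $\mathrm{Opt}_N$ is at most $\epsilon_k=O(1)\Lambda MN^{-1/2}(n\ln N/N)^{1/2-2^{-k}}$. For $k=2$ this is of order $\Lambda M(n\ln N)^{1/4}N^{-3/4}$.
- With $O(kN)$ further calls, one can compute a feasible point and an upper bound whose expected errors are at most $\frac32b_N+2\epsilon_k$. The method does not use $b_N$.
- On the Euclidean ball, no method using $T\ge n$ scenarios can guarantee a solution with expected error below $\Lambda M\sqrt n/(4T)$, even on instances whose bias is zero for every sample size.

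These results require more of the oracle than [15] does. It must return bounded subgradients of $F(\cdot,\xi)$, and it must accept the same scenario more than once.

Several ingredients are borrowed. Keeping separate cuts for the scenarios comes from multicut decomposition [2] and dual coordinate ascent [21]. Using the cuts as control variates follows [14, 6]. Splitting a convex loss into an affine part and a nonnegative remainder is used in the analysis of SAA in [4]. Our inner method is a version of continuous exponential weights [11], with a reference measure of the kind used in [8]. The comparison with SAA uses Lindeberg's replacement argument for log-partition functions (cf. [5]) and Hoeffding's reduction for sampling without replacement [13].

Section 2 recalls mirror descent and describes the inner method. Section 3 constructs the certificates and states the main results. Section 4 applies them to particular classes of problems. All proofs are in the Appendix.

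Throughout, $X$ has more than one point, the oracle's outputs are jointly measurable, $F(x,\cdot)$ is integrable, and $x_*$ is a fixed optimal solution of (1.1). We write $\|\cdot\|_*$ for the dual of a norm $\|\cdot\|$, and $[a]_+=\max\{a,0\}$. The integral of $\phi$ against a probability measure $p$ on $X$ is $\langle\phi\rangle_p$.

## 2 Mirror descent and a barycentric method

Let $\omega$ be a distance generating function in the sense of [15]. In particular, it is continuous on $X$ and strongly convex with modulus $\alpha$ with respect to $\|\cdot\|$. Put
$$D^2=\max_X\omega-\min_X\omega,\qquad \Lambda=\sqrt{2/\alpha}\,D.$$
The diameter of $X$ is at most $2\Lambda$. Our assumption on the oracle is as follows.

**(A)** Given $y\in X$ and a scenario $\xi$, new or previously drawn, the oracle returns $F(y,\xi)$ and a vector $\mathsf G(y,\xi)$ with $\|\mathsf G(y,\xi)\|_*\le M$. The *cut*
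$$\ell(x;y,\xi):=F(y,\xi)+\mathsf G(y,\xi)^T(x-y)$$
satisfies $\ell(x;y,\xi)\le F(x,\xi)$ for all $x\in X$.

Thus $F(\cdot,\xi)$ is $M$-Lipschitz, and $\mathsf g(y):=\mathbb E[\mathsf G(y,\xi)]$ is a subgradient of $f$ at $y$.

Suppose that mirror descent is started at the minimizer of $\omega$ and fed with vectors $a_t$ at stepsize $\gamma$. By [15, Lemma 1], its iterates satisfy
$$\max_{x\in X}\sum_{t=1}^Na_t^T(x_t-x)\le\frac{D^2}{\gamma}+\frac{\gamma}{2\alpha}\sum_{t=1}^N\|a_t\|_*^2.\tag{2.1}$$
Take $a_t=\mathsf G(x_t,\xi_t)$ and $\gamma=\sqrt{2\alpha}D/(M\sqrt N)$. The online bounds of [15] are
$$\underline f_1=\min_{x\in X}\frac1N\sum_{t=1}^N\ell(x;x_t,\xi_t),\qquad \overline f_1=\frac1N\sum_{t=1}^NF(x_t,\xi_t),$$
and they obey
$$\underline f_1\le\mathrm{Opt}_N,\qquad \mathrm{Opt}\le\mathbb E[\overline f_1],\qquad \overline f_1-\underline f_1\le\Lambda M/\sqrt N.\tag{2.2}$$
We call this run *stage 1*. It follows from (2.2) that $b_N\le\Lambda M/\sqrt N$.

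The gap in (2.2) need not shrink when $b_N$ is small. For example, let $X=[-1,1]$, $\omega(x)=x^2/2$, $F(x,\xi)=|x|$ and $\mathsf G(0,\xi)=1$. Then $b_N=0$, while the gap equals $1/(2\sqrt N)$ for even $N$.

The later stages use a different recurrence. For $N\ge3$ and $\eta\in(0,1]$ define
$$h=n\ln N,\qquad r=\frac{390\,\Lambda M\sqrt h}{N},\qquad \theta=\frac{\eta\sqrt h}{130\,\Lambda M}.\tag{2.3}$$
Let $\pi$ be the probability measure on $X$ whose density, with respect to volume on the affine hull of $X$, is proportional to $\exp\{-h\,\omega(x)/D^2\}$.

The *barycentric method* with parameter $\eta$ and fixed vector $c$ chooses $x_t$ as the mean of the probability measure
$$p_t(dx)\propto\exp\Big\{-\theta\Big(t\,c^Tx+\sum_{s<t}\big(v_s^T(x-x_s)+\eta[v_s^T(x-x_s)]_+\big)\Big)\Big\}\pi(dx).\tag{2.4}$$
It then receives a vector $v_t$, which may depend on $x_t$.

**Proposition 1** *If $\|c\|_*\le M$ and $\|v_t\|_*\le3M$ for all $t$, then for every $m\le N$ and $x\in X$,*
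$$\sum_{t=1}^m(c+v_t)^T(x_t-x)\le\eta\sum_{t=1}^m[v_t^T(x-x_t)]_++\frac{Nr}{\eta}.\tag{2.5}$$

Related inequalities are known in online inverse linear optimization [20], and we use (2.5) only as a tool. It is effective when $v_t$ is a subgradient of a nonnegative function that is small at $x$. We will apply it to differences between $F(\cdot,\xi)$ and its cuts.

## 3 Accuracy certificates

From now on $N\ge3$ and $q:=n\ln N/N\le1$. For $j\ge1$ set
$$\eta_j=\frac16\,q^{2^{-j-1}},\qquad \epsilon_j=\kappa\,\frac{\Lambda M}{\sqrt N}\,q^{1/2-2^{-j}},\qquad \kappa=36\cdot390.\tag{3.1}$$
These numbers satisfy
$$\eta_j\le1/6,\qquad r=\eta_j^2\epsilon_j,\qquad \epsilon_{j+1}=6\eta_j\epsilon_j.\tag{3.2}$$

### 3.1 Lower certificate

The lower certificate uses only the scenarios $\xi_1,\dots,\xi_N$ of stage 1. After stage $j$ we hold affine functions $\ell_i\le F(\cdot,\xi_i)$ with $\|\nabla\ell_i\|_*\le M$. Their average $\bar\ell$ has minimum $\underline f_j$ over $X$. After stage 1, $\ell_i=\ell(\cdot\,;x_i,\xi_i)$. Stage $j+1$ has three steps.

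1. Draw a uniformly random permutation $i_1,\dots,i_N$ of $1,\dots,N$.
2. Run $N$ steps of the barycentric method with $\eta=\eta_j$ and $c=\nabla\bar\ell$. At step $t$, compute the cut $\ell'_{i_t}=\ell(\cdot\,;x_t,\xi_{i_t})$ and use $v_t=\nabla\ell'_{i_t}-\nabla\ell_{i_t}$.
3. Compute
$$\underline f_{j+1}=\min_{x\in X}\frac1N\sum_{i=1}^N\max\{\ell_i(x),\ell'_i(x)\}.\tag{3.3}$$
By the minimax theorem, there are $\lambda_i\in[0,1]$ for which the average of the functions $(1-\lambda_i)\ell_i+\lambda_i\ell'_i$ has the same minimum. These functions become the new $\ell_i$.

The stage makes $N$ oracle calls. When $X$ is a polytope, (3.3) is a linear program.

### 3.2 Upper certificate

The upper certificate also starts from stage 1, but its later stages use fresh scenarios. Let $\mu$ be the empirical distribution of the $N$ iterates of its stage $j$. A *random cut* is $\ell(\cdot\,;y,\xi)$, where $y\sim\mu$ and a new scenario $\xi$ are drawn independently. Stage $j+1$ again has three steps.

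1. Let $\bar\ell$ be the average of $16N$ independent random cuts.
2. Run $N$ steps of the barycentric method with $\eta=\eta_j$ and $c=\nabla\bar\ell$. At step $t$, draw $y_t\sim\mu$ and a new scenario $\xi'_t$, and use
$$v_t=(1+\eta/2)\big(\mathsf G(x_t,\xi'_t)-\mathsf G(y_t,\xi'_t)\big).$$
3. Output
$$\tilde x_{j+1}=\frac1N\sum_{t=1}^Nx_t,\qquad \overline f_{j+1}=\frac1N\sum_{t=1}^NF(x_t,\xi'_t).$$

The stage makes $18N$ calls. We let $\tilde x_1$ be the average of the iterates of stage 1.

The factor $1+\eta/2$ deliberately biases the subgradient. It penalizes points at which the random cuts approximate $F$ poorly, and this penalty makes the comparison with SAA possible.

### 3.3 Quality of the certificates

**Theorem 1** *Suppose that* (A) *holds, $N\ge\max\{3,n\ln N\}$ and $k\ge1$. Then $k$ stages of both certificates use $(19k-18)N$ oracle calls, and the following holds.*

(i) *For every realization, $\underline f_1\le\underline f_k\le\mathrm{Opt}_N$. Moreover,*
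$$\mathbb E[\mathrm{Opt}_N-\underline f_k]\le\epsilon_k,\tag{3.4}$$
$$\mathrm{Opt}\le\mathbb E[f(\tilde x_k)]\le\mathbb E[\overline f_k]\le\mathrm{Opt}+\tfrac32b_N+2\epsilon_k.\tag{3.5}$$
*Consequently $\mathbb E[\underline f_k]\le\mathrm{Opt}\le\mathbb E[\overline f_k]$, and*
$$\mathbb E\big[\overline f_k-\underline f_k\big]\le\tfrac52b_N+3\epsilon_k.\tag{3.6}$$

(ii) *Suppose in addition that $\mathbb E\exp\{(F(x,\xi)-f(x))^2/Q^2\}\le e$ for all $x\in X$. Run $J\ge1$ independent copies of the procedure and fix $\Omega\ge0$. Let* Low *be the largest of the values $\underline f_k$, minus $\Omega Q/\sqrt N$. Let* Up *be the smallest of the values $\overline f_k$, plus $\Omega Q/\sqrt N$, and let $\tilde x$ be the solution from the copy that attains it. Then*
$$\mathrm{Prob}\{\mathrm{Low}\le\mathrm{Opt}\le f(\tilde x)\le\mathrm{Up}\}\ge1-2Je^{-\Omega^2/3},\tag{3.7}$$
$$\mathrm{Prob}\Big\{\mathrm{Up}-\mathrm{Low}>5b_N+6\epsilon_k+\frac{4\Omega Q}{\sqrt N}\Big\}\le2^{1-J}+2Je^{-\Omega^2/3}.\tag{3.8}$$

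For fixed $k$, the number of calls has the same order as in [15], and (3.6) is never larger in order than $\Lambda M/\sqrt N$. For $k\ge2$, it is smaller in order whenever $b_N\ll\Lambda M/\sqrt N$ and $n\ln N\ll N$. If $2^k\ge\ln N$, then $q^{-2^{-k}}\le e$, and so
$$\epsilon_k\le e\kappa\,\frac{\Lambda M\sqrt{n\ln N}}{N}.\tag{3.9}$$

*Remark 1* A lower bound obtained by minimizing an average of minorants of $F(\cdot,\xi_1),\dots,F(\cdot,\xi_N)$ cannot exceed $\mathrm{Opt}_N$. Its bias is therefore at least $b_N$, however many oracle calls are spent. By (3.4), $k$ calls per scenario reach this limit to within $\epsilon_k$.

The next result shows that a remainder term is unavoidable in (3.5), and hence in the gap.

**Theorem 2** *Let $X$ be the Euclidean ball of radius $\Lambda$ centered at the origin, with $\omega(x)=\|x\|_2^2/2$. Consider any method that draws at most $T$ scenarios and returns a point $\tilde x\in X$. There is an instance satisfying* (A)*, with $b_m=0$ for all $m$, on which*
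$$\mathbb E[f(\tilde x)]-\mathrm{Opt}\ge\frac{\Lambda M\sqrt{\min\{n,T\}}}{4T}.$$

For the smallest $k$ with $2^k\ge\ln N$, the remainder (3.9) is therefore optimal on the ball up to a factor $O(\sqrt{\ln N}\,\ln\ln N)$. For $T\le n$, the order $\Lambda M/\sqrt T$ cannot be improved even at zero bias. This explains the restriction on $N$, up to its logarithm. We do not know whether the exponent $1/2-2^{-k}$ is optimal for fixed $k$.

*Remark 2* Theorem 1 counts oracle calls, and the constant $\kappa$ is large and has not been optimized. Each later step needs the mean of an explicit log-concave density. This takes no oracle calls and can be approximated by sampling [16], but it costs much more than a prox-mapping. An error of $\Lambda/N$ in each mean adds at most $7\Lambda M$ to the right side of (2.5), which affects only the constants. We make no claim about practical running time.

## 4 Applications to particular problem classes

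Any estimate of the SAA bias now gives an estimate for the SA certificates, with no change in the procedure. We record three. The argument is the usual linearization at an optimal solution (cf. [10]).

Extend each $F(\cdot,\xi)$ to an $M$-Lipschitz convex function on $\mathbb R^n$. Interchanging subdifferential and expectation [22] gives a measurable selection $\mathsf G_*(\xi)\in\partial F(x_*,\xi)$ whose mean $\mathsf g_*$ satisfies $\mathsf g_*^T(x-x_*)\ge0$ on $X$. Put
$$\Delta_i=\mathsf G_*(\xi_i)-\mathsf g_*,\qquad \bar\Delta=\frac1N\sum_{i=1}^N\Delta_i.$$

**Proposition 2** *Suppose that* (A) *holds.*

(a) *For every norm $\|\cdot\|'$ and every distance generating function for it, with constant $\Lambda'$,*
$$b_N\le\mathbb E\max_{x\in X}\bar\Delta^T(x_*-x)\le\frac{\Lambda'\sigma_*}{\sqrt N},\qquad \sigma_*^2:=\mathbb E\big[(\|\Delta_1\|'_*)^2\big].$$

(b) *If every $F(\cdot,\xi)$ is strongly convex on $X$ with modulus $\tau$ in the Euclidean norm, then $b_N\le\mathbb E\|\Delta_1\|_2^2/(2\tau N)$.*

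(c) *If $x_*$ is the only optimal solution, then $b_N=o(N^{-1/2})$.*

By (a), for $k\ge2$ the coefficient of $N^{-1/2}$ in the gap involves only the noise at $x_*$, measured in the most favorable geometry. That geometry need not be known to the method. By (c), the expected gap is $o(N^{-1/2})$ with $20N$ calls whenever the solution is unique. In case (b), and also when all scenarios share a minimizer, the expected gap on a fixed instance is $O(\sqrt{\ln N}/N)$ with $O(N\ln\ln N)$ calls.

## Appendix

We use three facts about log-concave densities.

- Marginals of log-concave functions are log-concave (Prékopa's theorem; see [3]).
- A density on $\mathbb R$ equal to $e^{-s^2/(2a^2)}$ times a log-concave function has variance at most $a^2$ [3].
- If $U$ has a log-concave density, mean 0 and variance 1, then $\mathrm{Prob}\{|U|>s\}\le e^{1-s}$ for $s\ge0$ [16, Lemma 5.7].

**Lemma 1** *Let $U$ have a log-concave density, mean 0 and variance 1.*

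(a) *$\ln\mathbb Ee^{tU}\le0.6t^2$ for $|t|\le1/30$.*

(b) *There is a function $W$ of $U$ with $\mathbb EW=0$, $\mathbb EW^2\le1$, $|W|\le6$ and $\mathbb E[UW]\ge0.87$.*

(c) *$\mathbb E\exp\{-tU-\eta t[U]_+\}\le1$ for $\eta\in(0,1]$ and $0\le t\le\eta/60$.*

*Proof* The tail bound gives $\mathbb E|U|^m\le e\,m!$. Hence, for $0\le t\le1/30$,
$$\mathbb E\big[e^{t|U|}-1-t|U|\big]\le\frac{t^2}2+\frac{et^3}{1-t}\le0.6t^2.\tag{A.1}$$
Since $e^y-1-y\le e^{|y|}-1-|y|$, this proves (a).

Let $U'$ be the projection of $U$ onto $[-5,5]$, and let $W=U'-\mathbb EU'$. The first three properties in (b) are immediate. Also,
$$\mathbb E[UW]=\mathbb E[UU']=1-\int_5^\infty(2s-5)\,\mathrm{Prob}\{|U|>s\}\,ds\ge1-7e^{-4}>0.87.$$

It follows that $5\,\mathbb E|U|\ge0.87$, and so $\mathbb E[U]_+=\frac12\mathbb E|U|\ge1/12$. The exponent in (c) thus has mean at most $-\eta t/12$ and absolute value at most $2t|U|$. By (A.1), the expectation in (c) is at most $1-\eta t/12+2.4t^2\le1$. □

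For a continuous convex function $V$ on $X$, define
$$\Phi(V)=\ln\langle e^{-\theta V}\rangle_\pi,\qquad p_V(dx)=e^{-\theta V(x)-\Phi(V)}\pi(dx).$$

**Lemma 2** (a) *Under $p_V$, the function $v^Tx$ is either constant or has a log-concave density. Its standard deviation $\sigma$ satisfies*
$$\theta\sigma\le\frac{\eta\|v\|_*}{180M}.$$

(b) *We have $\Phi(V)\le-\theta\min_XV$. If $V$ is $7NM$-Lipschitz, then also*
$$\Phi(V)\ge-\theta\big(\min_XV+Nr/\eta\big).$$

*Proof* (a) Suppose that $v^Tx$ is not constant on $X$. The function $h\omega/D^2$ is strongly convex with modulus $2h/\Lambda^2$. It therefore stays convex after subtracting $h(v^Tx)^2/(\Lambda\|v\|_*)^2$. By Prékopa's theorem, the density of $v^Tx$ is $\exp\{-hs^2/(\Lambda\|v\|_*)^2\}$ times a log-concave function. Hence $\sigma\le\Lambda\|v\|_*/\sqrt{2h}$. The claim follows since $130\sqrt2>180$.

(b) The first inequality is clear. Let $x$ minimize $V$. The set $x+N^{-1}(X-x)$ has $\pi$-measure at least $e^{-h}N^{-n}=e^{-2h}$, and $V\le V(x)+14\Lambda M$ on it. Since $14\theta\Lambda M\le\sqrt h\le h$, we get $\Phi(V)\ge-\theta V(x)-3h$. Finally, $3h/\theta=Nr/\eta$ by (2.3). □

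**Proof of Proposition 1.** Let $V_0=0$ and define
$$V'_t(x)=V_{t-1}(x)+c^T(x-x_t),\qquad V_t(x)=V'_t(x)+v_t^T(x-x_t)+\eta[v_t^T(x-x_t)]_+.$$
Then $p_t=p_{V'_t}$, and $x_t$ is its mean. Jensen's inequality gives
$$\Phi(V_{t-1})-\Phi(V'_t)=\ln\big\langle e^{\theta c^T(x-x_t)}\big\rangle_{p_t}\ge0.$$
Lemmas 2(a) and 1(c) give $\Phi(V_t)\le\Phi(V'_t)$. Hence $\Phi(V_m)\le\Phi(0)=0$. The function $V_m$ is $7NM$-Lipschitz, so Lemma 2(b) yields $\min_XV_m\ge-Nr/\eta$. This is (2.5). □

**Part (i) of Theorem 1: the lower certificate.** The inequalities $\underline f_j\le\underline f_{j+1}\le\mathrm{Opt}_N$ follow from (3.3).

*Proof of* (3.4). Condition on the sample and on the first $j$ stages. Put $\delta=\mathrm{Opt}_N-\underline f_j$ and
$$\phi_i=(\bar\ell-\underline f_j)+\big(F(\cdot,\xi_i)-\ell_i\big).$$
Both summands are nonnegative on $X$, and $\min_XN^{-1}\sum_i\phi_i=\delta$.

*Step 1: a deterministic inequality.* Take any $\eta\in(0,1]$ and any indices $i_1,\dots,i_m$ with $m\le N$, repetitions allowed. Run the barycentric method along these indices as in Sect. 3.1, and put $d_t=\ell(\cdot\,;x_t,\xi_{i_t})-\ell_{i_t}$.

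Then $v_t=\nabla d_t$ and $d_t(x_t)\ge0$, so $[v_t^T(x-x_t)]_+\le[d_t(x)]_+$. Also,
$$\phi_{i_t}(x_t)=\bar\ell(x)-\underline f_j+d_t(x)+(c+v_t)^T(x_t-x).$$
Therefore (2.5) gives
$$\sum_{t=1}^m\phi_{i_t}(x_t)\le(1+\eta)\min_X\sum_{t=1}^m\psi_t+\frac{Nr}\eta,\qquad \psi_t:=\bar\ell-\underline f_j+[d_t]_+\le\phi_{i_t}.\tag{A.2}$$

*Step 2: sampling with replacement.* Let $i_1,\dots,i_m$ be independent and uniform, and let
$$\nu_m=\mathbb E\min_X\frac1m\sum_{t=1}^m\phi_{i_t}.$$
Then $0\le\nu_m\le\delta$. Since $x_t$ is independent of $i_t$, we have $\mathbb E\phi_{i_t}(x_t)\ge\delta$. Thus (A.2) gives $\delta\le\nu_m+\eta\delta+Nr/(\eta m)$ for every $\eta\in(0,1]$. It follows that
$$\nu_m\ge\delta-2\sqrt{\delta Nr/m}.\tag{A.3}$$
Indeed, if $Nr/m\le\delta$, take $\eta=\sqrt{Nr/(m\delta)}$. Otherwise the right side of (A.3) is nonpositive.

*Step 3: sampling without replacement.* Let $I$ be a uniformly random subset of $\{1,\dots,N\}$ of size $m$, listed in random order. Independently draw $m$ independent uniform indices. Replace their first, second, … distinct values by the first, second, … elements of $I$.

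The resulting indices are again independent and uniform. Given $I$, each of them is uniform on $I$. Since the minimum is concave, conditioning on $I$ gives
$$\mathbb E\min_X\frac1m\sum_{i\in I}\phi_i\ge\nu_m.\tag{A.4}$$

*Step 4: the actual stage.* Before step $t$, the unused indices form a uniformly random set of size $m=N-t+1$. Given the past, $x_t$ is fixed and $i_t$ is uniform on that set. By (A.4) and (A.3),
$$\frac1N\,\mathbb E\sum_{t=1}^N\phi_{i_t}(x_t)\ge\frac1N\sum_{m=1}^N\nu_m\ge\delta-4\sqrt{\delta r}.$$
Put $\delta'=\mathrm{Opt}_N-\underline f_{j+1}\ge0$. Each index occurs once, so
$$\min_X\frac1N\sum_{t=1}^N\psi_t=\underline f_{j+1}-\underline f_j=\delta-\delta'.$$
Now (A.2) with $m=N$ gives
$$\mathbb E\delta'\le4\sqrt{\delta r}+\eta_j\delta+r/\eta_j.$$

Remove the conditioning. If $\mathbb E\delta\le\epsilon_j$, then Jensen's inequality and (3.2) give $\mathbb E\delta'\le6\eta_j\epsilon_j=\epsilon_{j+1}$. For $j=1$, (1.2) and (2.2) give $\mathbb E\delta\le\Lambda M/\sqrt N\le\epsilon_1$. This proves (3.4) by induction. □

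**Preparation for the upper certificate.** Fix a probability distribution $\mu$ on $X$. Let $\ell_\mu$ be the expectation of a random cut, and put $B=f-\ell_\mu$. The function $B$ is convex, nonnegative and $2M$-Lipschitz.

The following lemma is the link to SAA. After the penalty $\eta B$ is added, even twice the error of the averaged cuts lowers the optimal value by little more than sampling does in SAA.

**Lemma 3** *Let $\bar\ell$ be the average of $16N$ independent random cuts, and let $z=\bar\ell-\ell_\mu$. For every $\eta\in(0,1]$,*
$$\mathbb E\min_X(f+\eta B+2z)\ge\mathrm{Opt}-b_N-r/\eta.$$

*Proof* Write $z=N^{-1}\sum_{i=1}^Nz_i$, where each $z_i$ is the average of 16 centered random cuts. Put $S_i=f+\eta B+2z_i$. We claim that for every nonrandom continuous convex $V$,
$$\mathbb E\,\Phi(V+S_1)\le\mathbb E\,\Phi(V+F(\cdot,\xi)).\tag{A.5}$$

Let $V'=V+f+\eta B$ and $p=p_{V'}$. Let $\zeta=\ell(\cdot\,;y,\xi)-\ell_\mu$ be one centered random cut, and let $\sigma$ be its standard deviation under $p$. The slopes of $\zeta$ and $z_1$ have norm at most $2M$. By Lemma 2(a), both functions have standard deviation at most $\eta/(90\theta)$ under $p$.

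Consider the left side of (A.5). We have $\mathbb E\langle z_1\rangle_p=0$ and, by independence, $\mathbb E\,\mathrm{Var}_p(z_1)=\mathbb E\sigma^2/16$. Lemma 1(a) therefore gives
$$\mathbb E\,\Phi(V+S_1)-\Phi(V')=\mathbb E\ln\langle e^{-2\theta z_1}\rangle_p\le0.15\,\theta^2\,\mathbb E\sigma^2.\tag{A.6}$$

For the right side, put $R=F(\cdot,\xi)-\ell(\cdot\,;y,\xi)$. Then $R\ge0$ and $\mathbb ER=B$. Moreover,
$$\Phi(V+F(\cdot,\xi))-\Phi(V')=\ln\langle e^{Y}\rangle_p,\qquad Y=\theta\big(-\zeta+(1+\eta)B-R\big).$$

Apply Lemma 1(b), under $p$, to $U=(\langle\zeta\rangle_p-\zeta)/\sigma$, and set $w=1+\theta\sigma W/2$. If $\sigma=0$, set $w=1$. Then $\langle w\rangle_p=1$ and $|w-1|\le\eta/30$. Jensen's inequality gives
$$\ln\langle e^Y\rangle_p\ge\langle wY\rangle_p-\langle w\ln w\rangle_p.$$
The terms on the right satisfy
$$\begin{aligned}
\langle w\ln w\rangle_p&\le\langle(w-1)^2\rangle_p\le0.25\,\theta^2\sigma^2,\\
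\langle-\theta\zeta w\rangle_p&\ge-\theta\langle\zeta\rangle_p+0.435\,\theta^2\sigma^2,\\
\langle w((1+\eta)B-R)\rangle_p&\ge(1-\tfrac\eta{30})(1+\eta)\langle B\rangle_p-(1+\tfrac\eta{30})\langle R\rangle_p.
\end{aligned}$$
Since $p$ is nonrandom, $\mathbb E\langle\zeta\rangle_p=0$ and $\mathbb E\langle R\rangle_p=\langle B\rangle_p$. The last right side thus has nonnegative expectation. Hence
$$\mathbb E\,\Phi(V+F(\cdot,\xi))-\Phi(V')\ge0.185\,\theta^2\,\mathbb E\sigma^2.$$
Together with (A.6), this proves (A.5).

Now take $N$ independent scenarios, independent also of the cuts. Replace the $S_i$ one at a time by the corresponding integrands, applying (A.5) conditionally on the other summands. With the first inequality of Lemma 2(b), we obtain
$$\mathbb E\,\Phi\Big(\sum_iS_i\Big)\le\mathbb E\,\Phi(N\hat f_N)\le-\theta N(\mathrm{Opt}-b_N).$$
The function $\sum_iS_i=N(f+\eta B+2z)$ is $7NM$-Lipschitz. The second inequality of Lemma 2(b) completes the proof. □

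**Part (i) of Theorem 1: the upper certificate.**

*Proof of* (3.5). Define
$$\beta(x)=\mathrm{Opt}-f(x)-\mathsf g(x)^T(x_*-x)\ge0.$$
With $x_t$ denoting the iterates of stage $j$ of the upper certificate, let
$$A_j=\mathbb E\,\frac1N\sum_{t=1}^N\big[f(x_t)-\mathrm{Opt}+2\beta(x_t)\big].$$
Each $x_t$ is independent of the scenario at which it is evaluated. By convexity,
$$\mathbb Ef(\tilde x_j)\le\mathbb E\overline f_j\le\mathrm{Opt}+A_j.$$
It therefore suffices to show that $A_j\le\frac32b_N+2\epsilon_j$.

Since $f(x)-\mathrm{Opt}+\beta(x)=\mathsf g(x)^T(x-x_*)$, inequality (2.1) gives $A_1\le2\Lambda M/\sqrt N\le2\epsilon_1$.

Consider stage $j+1$ with $\eta=\eta_j$, conditionally on the earlier stages. Then $\mu$ and $B$ are fixed, and $B(x_*)=\langle\beta\rangle_\mu$. Put
$$H=\bar\ell+(1+\eta/2)B=\tfrac12f+\tfrac12(f+\eta B+2z).$$
Given $\bar\ell$ and the steps before $t$, the conditional mean of $(c+v_t)^T(x_t-x_*)$ equals
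$$H(x_t)-H(x_*)+(1+\eta/2)\beta(x_t).$$

The vector $v_t/(1+\eta/2)$ is a subgradient at $x_t$ of the nonnegative function $R_t=F(\cdot,\xi'_t)-\ell(\cdot\,;y_t,\xi'_t)$. Hence $[v_t^T(x_*-x_t)]_+\le\frac32R_t(x_*)$, and $\mathbb ER_t(x_*)=B(x_*)$. Since $\|v_t\|_*\le3M$, we may apply (2.5) at $x=x_*$ and get
$$\mathbb E\,\frac1N\sum_{t=1}^N\big[H(x_t)-H(x_*)+\beta(x_t)\big]\le\tfrac32\eta B(x_*)+\frac r\eta.\tag{A.7}$$

We have $\mathbb EH(x_*)=\mathrm{Opt}+\frac\eta2B(x_*)$. By Lemma 3,
$$\mathbb EH(x_t)\ge\tfrac12\mathbb Ef(x_t)+\tfrac12(\mathrm{Opt}-b_N-r/\eta).$$
Substituting these two relations in (A.7) and multiplying by 2 gives
$$\mathbb E\,\frac1N\sum_{t=1}^N\big[f(x_t)-\mathrm{Opt}+2\beta(x_t)\big]\le b_N+4\eta B(x_*)+\frac{3r}\eta.$$

The unconditional mean of $B(x_*)$ is at most $A_j/2$. Hence
$$A_{j+1}\le b_N+2\eta_jA_j+3r/\eta_j.$$
The induction hypothesis and (3.2) now give
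$$A_{j+1}\le\tfrac32b_N+7\eta_j\epsilon_j\le\tfrac32b_N+2\epsilon_{j+1}.$$
This proves (3.5). Inequality (3.6) follows from (1.2), (3.4) and (3.5). □

**Part (ii) of Theorem 1.** For one copy, let $f^*=N^{-1}\sum_tf(x_t)$, the sum being over the iterates of stage $k$ of the upper certificate. For every realization,
$$\underline f_k\le\hat f_N(x_*),\qquad \mathrm{Opt}\le f(\tilde x_k)\le f^*.$$

Each of the errors $\hat f_N(x_*)-\mathrm{Opt}$ and $\overline f_k-f^*$ is an average of $N$ martingale differences $\varphi_t$ with $\mathbb E[\exp\{\varphi_t^2/Q^2\}\mid\text{past}]\le e$. By [15, Lemma 2, Case A], such an average exceeds $\Omega Q/\sqrt N$ with probability at most $e^{-\Omega^2/3}$. The same holds for its negative. A union bound over the $J$ copies, using the upper tail of the first error and the lower tail of the second, proves (3.7).

By part (i), the nonnegative variables $\hat f_N(x_*)-\underline f_k$ and $f^*-\mathrm{Opt}$ have means at most $b_N+\epsilon_k$ and $\frac32b_N+2\epsilon_k$, respectively. By Markov's inequality and independence, each exceeds twice its bound in all $J$ copies with probability at most $2^{-J}$. Outside these two events and the $2J$ opposite tail events,
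$$\mathrm{Opt}-\mathrm{Low}\le2b_N+2\epsilon_k+\frac{2\Omega Q}{\sqrt N},\qquad \mathrm{Up}-\mathrm{Opt}\le3b_N+4\epsilon_k+\frac{2\Omega Q}{\sqrt N}.$$
Adding these inequalities proves (3.8). □

**Proof of Theorem 2.** Let $d=\min\{n,T\}$ and $a=\Lambda/\sqrt d$, and let $e_i$ denote the coordinate vectors. Take
$$F(x,\xi)=M\big|\xi^Tx-a\|\xi\|_2\big|.$$
For $s\in\{-1,1\}^d$, let $\xi=s_ie_i$ with probability $1/(2T)$ for each $i\le d$, and let $\xi=0$ otherwise. All the resulting integrands are nonnegative and vanish at $a\sum_is_ie_i\in X$. Thus $\mathrm{Opt}=0$ and $b_m=0$ for all $m$.

Choose $s$ uniformly at random. Coordinate $i$ is absent from $T$ scenarios with probability $(1-1/(2T))^T\ge1/2$. On that event $s_i$ is uniform and independent of $\tilde x$, so the conditional mean of $|s_i\tilde x_i-a|$ is at least $a$. Averaged over $s$,
$$\mathbb Ef(\tilde x)\ge d\cdot\frac1{2T}\cdot\frac{Ma}2=\frac{\Lambda M\sqrt d}{4T}.$$
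Some $s$ attains at least this value. □

**Proof of Proposition 2.** For $x\in X$,
$$\hat f_N(x)\ge\hat f_N(x_*)+\bar\Delta^T(x-x_*).\tag{A.8}$$
Minimizing and taking expectations gives the first inequality in (a). For the second, apply (2.1) in the primed geometry with $a_t=\Delta_t$. Since $\mathbb E[\Delta_t^T(x_*-x_t)]=0$, optimizing over $\gamma$ gives the claim.

In case (b), the term $\frac\tau2\|x-x_*\|_2^2$ may be added to the right side of (A.8). Hence $b_N\le\mathbb E\|\bar\Delta\|_2^2/(2\tau)$.

For (c), evaluate (A.8) at a minimizer $\hat x_N$ of $\hat f_N$. The Cauchy–Schwarz inequality gives
$$b_N^2\le N^{-1}\,\mathbb E\|\Delta_1\|_2^2\;\mathbb E\|\hat x_N-x_*\|_2^2.$$
The functions $\hat f_N$ are $M$-Lipschitz, so they converge to $f$ uniformly on $X$ almost surely. Hence $\hat x_N\to x_*$ almost surely, and the last factor tends to zero because $X$ is bounded. □
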